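# On existence of complete logic programs for approximate specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate specification says which ground atoms must succeed, which must fail, and which are irrelevant. We ask when it has a correct and complete normal program. We work with Kunen's 3-valued completion semantics over an infinite alphabet. Completeness concerns all queries, which may contain variables, equations and disequations.

We give a necessary and sufficient condition for completeness of a given program. From it we derive a condition on the specification alone: atoms whose required result cannot be seen at any bounded depth must be simultaneously approximable by irrelevant ones. This condition is always necessary for a complete program to exist. It is sufficient under a decidability assumption, which cannot be dropped. For specifications given by deterministic bottom-up tree automata we obtain an algebraic criterion, and the existence problem is EXPTIME-complete. For automata that read two arguments in parallel the problem is undecidable.

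*Keywords:* program completeness, approximate specifications, negation as finite failure, realizability, tree automata

&nbsp;

Drabent (2025) shows how to construct, from an approximate specification, a normal program that is correct and semi-complete. Such a program always exists, as clauses $p(\vec X)\gets p(\vec X)$ will do. What one hopes for is a complete program, and the remaining step is left to the programmer. This paper asks whether that step can be made at all. It turns out that under Kunen semantics it may be impossible even for the even numbers. Whether it is possible depends on how the irrelevant atoms are placed among the other ones. So irrelevant atoms, introduced for convenience, are often necessary.

The closest earlier work gives sufficient conditions for completeness of a given program (Drabent and Miłkowska 2005; Naish 2006; Drabent 2025). Limits of the completion semantics are known for restricted classes of programs. For instance, Kunen (1990) shows that transitive closure has no strict definition without function symbols. Here the program is arbitrary and may use any auxiliary symbols. We are not aware of an earlier characterization of the specifications that have complete programs under this semantics, or of a decision procedure for them.

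After the preliminaries we characterize completeness of a given program (Theorem 4), and then existence of a complete program (Theorem 9). The next two sections deal with specifications given by automata (Theorems 14, 16 and 17). Three technical proofs are placed in the supplementary material.

## 1 Preliminaries

**Basic notions.** We use standard terminology (Apt and Bol 1994). Programs are finite and normal. As in Kunen (1987), the alphabet is countable and has infinitely many function symbols of each arity, including constants. So the language is extended in the sense of Drabent (2025). $\mathcal{HU}$ is the Herbrand universe and $\mathcal{HB}$ the Herbrand base. A query may contain equations $s=t$ and disequations $s\neq t$. They refer to identity of terms, and we do not count them as atoms.

**Kunen semantics.** The *stages* of a program $P$ are the finite iterations of the operator of Fitting (1985). At stage 0 every ground atom is undefined. At stage $m+1$ an atom $A$ is true if some ground clause instance with head $A$ has a body true at stage $m$. It is false if all such bodies are false at stage $m$. A value true or false, once obtained, is kept. We use the following theorem of Kunen (1987).

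> **(K)** $comp(P)\models_3 Q$ (respectively $comp(P)\models_3\neg Q$) iff there is a single $m\in\mathbb N$ such that all ground instances of $Q$ are true (false) at stage $m$.

When $comp(P)\models_3\neg Q$ we say that $P$ *refutes* $Q$.

**Specifications.** A specification is a pair $spec=(\mathit{Snf},\mathit{St})$ with $\mathit{Snf}\subseteq\mathit{St}\subseteq\mathcal{HB}$. (Without the first inclusion no complete program exists.) The atoms of $\mathit{Snf}$ are *true in spec*, and those outside $\mathit{St}$ are *false in spec*. The atoms of $\mathit{Irr}=\mathit{St}\setminus\mathit{Snf}$ are *irrelevant*, and get the third truth value. A specification concerns a finite set $\Pi$ of predicate symbols. All atoms with other predicate symbols are irrelevant.

A query is *required to succeed* (*to fail*) if all its ground instances are true (false) in $spec$. A program $P$ is **complete** if $comp(P)\models_3Q$ for each $Q$ required to succeed, and $P$ refutes each $Q$ required to fail. It is **correct** if every atom true at some stage is in $\mathit{St}$, and no atom false at some stage is in $\mathit{Snf}$. By (K), these are Definitions 9 and 6 of Drabent (2025).

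Completeness, applied to ground atoms, implies correctness. We call a specification **realizable** if some program is complete w.r.t. it.

**Views.** We need to describe what a program can find out about its arguments in a bounded number of stages. Let $\Sigma$ be a finite set of function symbols. A ground term is *alien* if its main symbol is not in $\Sigma$. The *positions* of a tuple of ground terms are its subterm occurrences that do not lie strictly inside an alien. The components of the tuple have depth 0. The **$n$-view** of the tuple (over $\Sigma$) records

- its positions of depth at most $n$,
- for each position of depth less than $n$, its main symbol, or only the fact that it is alien,
- which positions of depth at most $n$ carry equal terms.

The $n$-view of a ground atom consists of its predicate symbol and the $n$-view of its arguments. Tuples of a given length have finitely many $n$-views, and the $(n+1)$-view determines the $n$-view.

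$\mathcal{HU}$ is the free $\Sigma$-algebra generated by the infinite set of aliens. So every permutation of the aliens extends to an automorphism of this algebra. Quantifier elimination for such algebras (Mal'cev 1971; Hodges 1993, Section 2.7) gives the following.

> **(M)** For each first order formula $\varphi(\vec X)$ built from $=$ and the symbols of $\Sigma$, there is an $n$ such that the truth of $\varphi(\vec t)$ in $\mathcal{HU}$ depends only on the $n$-view of $\vec t$.

If $\Sigma$ contains the function symbols of $P$, then "$p(\vec X)$ is true at stage $m$" and "$p(\vec X)$ is false at stage $m$" are expressed by such formulae, by induction on $m$.

The next lemma is a standard tool for satisfying disequations.

**Lemma 1.** Consider finitely many pairs of distinct terms, and an infinite set $G_X$ of ground terms for each variable $X$. There is a ground substitution $\theta$, with $X\theta\in G_X$, under which the terms of each pair remain distinct.

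## 2 Completeness of a given program

Section 5 of Drabent (2025) states that a program constructed by the method given there is complete if it diverges for no ground query. This gives completeness for ground queries, but not for all queries.

**Example 2.** Let $\mathit{Snf}=\{\,even(s^{2i}(0))\mid i\geq0\,\}$, and let all other *even*-atoms be false in the specification. The method produces the program

$$even(0).\qquad even(s(s(X)))\gets even(X).$$

It terminates for ground queries. The query $even(X),even(s(X))$ is required to fail. It is not refuted, as for $X=s^{2m}(0)$ both atoms are undefined at stage $m$. We will see that no other program is complete either.

The following notion describes what is missing.

**Definition 3 (Tolerance).** A **system** consists of a finite conjunction $E$ of equations and disequations, and of atoms $A_1,\dots,A_k$ ($k\geq0$) with predicate symbols from $\Pi$. A *solution* is a substitution that grounds the system and makes $E$ true. The system **meets** a set $U\subseteq\mathcal{HB}$ if $A_1\theta,\dots,A_k\theta\in U$ for some solution $\theta$.

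A specification **tolerates** a sequence $U_0\supseteq U_1\supseteq\cdots$ if each system that meets every $U_n$ also meets $\mathit{Irr}$.

We will use two simple properties. First, suppose that $(U_n)$ is tolerated and that every $U_n$ contains some member of a decreasing sequence $(V_m)$. Then $(V_m)$ is tolerated.

Second, it is sufficient to consider *reduced* systems, in which $E$ consists of disequations between distinct terms. Indeed, applying an mgu of the equations to a solvable system does not change the sets it meets.

Let $\mathit{Und}_m(P)$ be the set of ground $\Pi$-atoms undefined at stage $m$ of $P$.

**Theorem 4 (Completeness).** A program $P$ is complete w.r.t. $spec$ iff it is correct w.r.t. $spec$ and $spec$ tolerates $(\mathit{Und}_m(P))$.

*Proof.* Let $P$ be complete, hence correct. If a system does not meet $\mathit{Irr}$, then the query

$$E,\ A_1,\neg A_1,\ \dots,\ A_k,\neg A_k$$

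is required to fail. By (K), all its ground instances are false at some stage $m$. So the system does not meet $\mathit{Und}_m(P)$.

For the converse it is sufficient to refute the queries required to fail. This is because, if a query is required to succeed, then the complement of each of its literals is required to fail. Literals with predicate symbols outside $\Pi$ are never false in $spec$, and may be deleted.

So let $Q=E,L_1,\dots,L_k$ be required to fail, where $E$ collects the equations and disequations. Let $A_i$ be the atom of $L_i$, and $\vec X$ the variables of $Q$. Assume that $P$ does not refute $Q$.

1\. *Separating the literals that stay undefined.* Call $D\subseteq\{1,\dots,k\}$ *good with* $m_0$ if for every $m$ some ground substitution $\theta$ makes no $L_i$ false at stage $m$, and satisfies

$$E\theta\text{ holds, and }L_i\theta\text{ is true at stage }m_0\text{ for all }i\in D.\tag{1}$$

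By (K), the empty set is good. Take a maximal good $D$, with its $m_0$. We claim that for every $m$ some $\theta_m$ satisfies (1) and leaves all $A_i$ with $i\notin D$ undefined at stage $m$.

Otherwise this fails for some $m_1\geq m_0$. For each $m\geq m_1$, the substitution witnessing that $D$ is good then makes some $L_i$, $i\notin D$, defined at stage $m_1$. This literal is not false at stage $m$, so it is true at stage $m_1$. The same $i$ occurs for infinitely many $m$. Thus $D\cup\{i\}$ is good with $m_1$, which contradicts maximality.

2\. *Building a system.* Let $\Sigma$ consist of the function symbols of $P$ and $Q$. By (M), for some $n$ property (1) depends only on the $n$-view of $\vec X\theta$. Infinitely many tuples $\vec X\theta_m$ have the same $n$-view $v$.

Choose distinct constants outside $\Sigma$, one for each class of equal aliens at depth less than $n$ in $v$. Automorphisms preserve views and stages. So we may assume that in all these tuples those aliens are the chosen constants.

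Introduce a variable $Y_\pi$ for each position $\pi$ of $v$, using $\vec X$ at depth 0. Let $E_v$ consist of

- an equation $Y_\pi=f(Y_{\pi1},\dots,Y_{\pi r})$ for each $\pi$ of depth less than $n$, where $f$ is the symbol or the chosen constant at $\pi$,
- $Y_\pi=Y_{\pi'}$ or $Y_\pi\neq Y_{\pi'}$ for each pair of positions, as recorded in $v$.

Every solution of $E_v$ gives $\vec X$ the view $v$, and so satisfies (1).

3\. *Applying tolerance.* The system formed by $E_v$ and the atoms $A_i$, $i\notin D$, meets every $\mathit{Und}_m(P)$. So some solution $\theta$ makes all these atoms irrelevant. For $i\in D$ the literal $L_i\theta$ is true at stage $m_0$, hence by correctness it is not false in $spec$. Also $E\theta$ holds. Thus $Q\theta$ is not false in $spec$, a contradiction. □

Apart from correctness, the condition refers only to $\mathit{Irr}$. It becomes simple in a common case. Let $\mathcal W$ be a set of atoms in which finitely many function symbols occur. A specification is **typed by** $\mathcal W$ if the ground atoms outside $\mathit{Irr}$ are exactly the ground instances of the members of $\mathcal W$.

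**Proposition 5.** A specification typed by $\mathcal W$ tolerates $(U_n)$ iff for each $W\in\mathcal W$ some $U_n$ contains no instance of $W$. Hence a correct program $P$ is complete iff it refutes the query $W,\neg W$ for each $W\in\mathcal W$.

*Proof.* The system consisting of $W$ alone does not meet $\mathit{Irr}$, which gives necessity.

Conversely, let a reduced system meet every $U_n$. Let $\gamma$ map its variables to distinct constants occurring neither in the system nor in $\mathcal W$. Then $\gamma$ is a solution. If $A_i\gamma$ were an instance of some $W\in\mathcal W$, then so would be $A_i$, and the system would not meet some $U_n$. So all $A_i\gamma$ are irrelevant. The last claim follows by Theorem 4 and (K). □

**Example 6.** The specification of odd numbers in Drabent (2025) is typed by the ground atoms $o(s^i(0))$. So for it the argument by ground termination is valid.

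The specification of list membership there is typed by the atoms $m(E,[E_1,\dots,E_n])$, $n\geq0$. The usual program is correct, and decides all ground instances of such an atom by stage $n+1$. So it is complete.

## 3 Existence of complete programs

We now remove the program from the condition of Theorem 4.

**Definition 7 (Critical atoms).** A ground atom is **$n$-critical** over $\Sigma$ if its $n$-view is shared by an atom from $\mathit{Snf}$ and by an atom outside $\mathit{St}$. The set of such atoms is $\mathit{Crit}^\Sigma_n$.

A specification is **effective** over $\Sigma$ if, given $n$ and the $n$-view of a ground $\Pi$-atom, one can decide whether some atom with this view is in $\mathit{Snf}$, and whether some is outside $\mathit{St}$. It is *effective* if this holds for each finite $\Sigma$.

The program we construct looks deeper and deeper into its arguments, and stops as soon as one of the two results is safe. A similar idea relates continuity and computability of functions on infinite words (Dave et al. 2020).

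By a **test** over $\Sigma$ we mean an algorithm that, given $n$ and the $n$-view of a ground $\Pi$-atom, returns *yes*, *no* or *unknown*. It may return *yes* only if all atoms with this view are in $\mathit{St}$, and *no* only if none is in $\mathit{Snf}$.

**Lemma 8.** For each test there is a correct program $P$ with the following properties.

(a) For each $n$ there is an $m$ such that the test returns *unknown* for the $n$-view of every atom of $\mathit{Und}_m(P)$.

(b) If the test returns *yes* or *no* for some view of a ground atom, then the computation for this atom under the Prolog selection rule terminates without floundering.

**Theorem 9 (Realizability).**

1. If a program with function symbols from a finite set $\Sigma$ is complete w.r.t. $spec$, then $spec$ tolerates $(\mathit{Crit}^\Sigma_n)$.
2. If $spec$ is effective over $\Sigma$ and tolerates $(\mathit{Crit}^\Sigma_n)$, then it has a complete program. The program terminates without floundering for all ground $\Pi$-atoms.

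Thus an effective specification is realizable iff it tolerates $(\mathit{Crit}^\Sigma_n)$ for some finite $\Sigma$.

*Proof.* 1. Let $P$ be the program and fix $m$. By (M), for some $n$ the value of a $\Pi$-atom at stage $m$ depends only on its $n$-view. By correctness, an $n$-critical atom is then neither true nor false at stage $m$. So $\mathit{Crit}^\Sigma_n\subseteq\mathit{Und}_m(P)$, and the claim follows from Theorem 4.

2\. Consider the following test. It returns *no* if no atom with the given view is in $\mathit{Snf}$. Otherwise it returns *yes* if all such atoms are in $\mathit{St}$. In the remaining case it returns *unknown*, and this happens exactly for the views of critical atoms.

Let $P$ be the program from Lemma 8. Every $\mathit{Crit}^\Sigma_n$ contains some $\mathit{Und}_m(P)$, so $P$ is complete by Theorem 4.

For termination, take a ground $\Pi$-atom $A$ and an $n$ greater than the depth of all its positions. Suppose that $A$ is $n$-critical, and let $B\in\mathit{Snf}$ have the same $n$-view. This view has no positions of depth $n$, so it determines all further views. Thus $B$ is critical at every level. By tolerance $B\in\mathit{Irr}$, a contradiction. So Lemma 8(b) applies to $A$. □

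The program of part 2 satisfies the construction conditions of Drabent (2025), once its auxiliary predicates are suitably specified (see the supplementary material). So for effective specifications that method can reach a complete program whenever one exists.

Call a specification *exact* if no $\Pi$-atom is irrelevant. This is the extreme case, and its "only if" part is a direct consequence of (K).

**Corollary 10.** An exact specification is realizable iff each relation it specifies is first order definable in $\mathcal{HU}$ from equality and function symbols.

*Proof.* A complete program refutes $p(\vec X),\neg p(\vec X)$. So the relation for $p$ consists of the tuples true at one fixed stage, and is definable.

Conversely, by (M) definable relations depend only on $n$-views, for some $\Sigma$ and $n$. A finite table gives a test that never returns *unknown* at level $n$. Apply Lemma 8 and Theorem 4. □

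All the numerals $s^j(0)$ with $j>n$ have the same $n$-view. So the specification of Example 2 is not realizable.

**Example 11 (Effectiveness is needed).** Consider the specification typed by the atoms $p(s^i(0),X)$, $i\geq0$, in which

$$\mathit{Snf}=\{\,p(s^i(0),s^j(0))\mid\text{Turing machine }i\text{ halts after exactly }j\text{ steps}\,\}.$$

Both $\mathit{Snf}$ and $\mathit{St}$ are decidable. For each $i$, at most one instance of $p(s^i(0),X)$ is in $\mathit{Snf}$. So for large $n$ no instance is $n$-critical over $\{0,s\}$, and by Proposition 5 the critical atoms are tolerated.

However, a complete program would refute $p(s^i(0),X)$ exactly when machine $i$ does not halt. This is impossible, as the 3-valued consequences of $comp(P)$ are recursively enumerable.

## 4 Regular specifications

Tolerance refers to systems of unbounded size. In this section we reduce it to a finite condition for specifications given by tree automata.

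### 4.1 An algebraic criterion

A **regular specification** is given by a finite set $\Delta$ of function symbols, a finite set $Z$ of states, an operation $f\colon Z^r\to Z$ for each $r$-ary $f\in\Delta$, and a state $\star$. The *value* $h(t)\in Z$ of a ground term is computed bottom-up, and aliens (over $\Delta$) have the value $\star$.

For each $k$-ary $p\in\Pi$, two disjoint sets $T_p,F_p\subseteq Z^k$ are given. An atom $p(\vec t)$ is true in the specification if $h(\vec t)\in T_p$, false if $h(\vec t)\in F_p$, and irrelevant otherwise.

We may assume that some constant of $\Delta$ has the value $\star$, and that each state is the value of a ground term over $\Delta$.

Let $B_n(t)$ be the set of values of the terms obtained from $t$ by arbitrarily replacing the subterms at its positions of depth $n$. Thus

$$B_0(t)=Z,\qquad B_{n+1}(f(t_1,\dots,t_r))=f(B_n(t_1),\dots,B_n(t_r))\quad\text{for }f\in\Delta,$$

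and $B_{n+1}(t)=\{\star\}$ for an alien $t$. Note that $h(t)\in B_{n+1}(t)\subseteq B_n(t)$.

Let $\mathcal B_n$ be the family of nonempty subsets of the sets $B_n(t)$. Then $\mathcal B_{n+1}$ consists of the nonempty subsets of the sets $f(B^1,\dots,B^r)$, where $f\in\Delta$ and $B^1,\dots,B^r\in\mathcal B_n$. The families decrease, so they are constant from some $N$ on, where $1\leq N\leq2^{|Z|}$.

**Definition 12.** The members of $\mathcal B_N$ are called **blurred** sets.

A binary relation $\sqsubseteq$ on $Z$, applied to tuples componentwise, is *compatible* if $\vec q\sqsubseteq\vec q\,'$ implies $f(\vec q)\sqsubseteq f(\vec q\,')$ for each $f\in\Delta$, constants included. It is **admissible** if, moreover, $\vec q\sqsubseteq\vec q\,'$ never holds with one tuple in $T_p$ and the other in $F_p$.

A *lower bound* of $B\subseteq Z$ is a state $b\in Z$ such that $b\sqsubseteq q$ for all $q\in B$.

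Informally, no bounded look at a term is guaranteed to exclude any state of a blurred set. A compatible relation is reflexive, but need not be transitive. Both notions have classical relatives. Dependence on a bounded top part of a term defines the definite tree languages (Heuter 1988). Admissibility resembles compatibility of states in incompletely specified machines (Paull and Unger 1959).

**Lemma 13.** Let $B$ be a blurred set with at least two elements.

(a) Each $q\in B$ is the value of infinitely many ground terms.

(b) If every blurred set has a lower bound under a compatible relation, then infinitely many ground terms have as their value a lower bound of $B$.

*Proof.* For any $n$, take $t$ with $B\subseteq B_{n+N}(t)\subseteq B_n(t)$. As $|B|\geq2$, the term $t$ has a position of depth $n$. So replacing the subterms at depth $n$ always gives a term of depth at least $n$. For (a), some replacement gives the value $q$. For (b), replace each such subterm $u$ by a term whose value is a lower bound of $B_N(u)$, and use compatibility. □

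**Theorem 14 (Realizability, regular specifications).** A regular specification is realizable iff there is an admissible relation under which every blurred set has a lower bound.

*Proof. Sufficiency.* Consider the test over $\Delta$ that, for $p(t_1,\dots,t_k)$ at level $n$, computes $B_n(t_1)\times\dots\times B_n(t_k)$. It returns *no* if this set is disjoint from $T_p$. Otherwise it returns *yes* if the set is disjoint from $F_p$, and *unknown* if not. Let $U_n$ be the set of atoms with the result *unknown* at level $n$. By Lemma 8 and Theorem 4, it is sufficient to show that $(U_n)$ is tolerated.

Let a reduced system meet every $U_n$, and let $d$ bound the depth of its terms. Take a solution $\theta$ that puts its atoms into $U_{N+d}$.

We construct a solution $\rho$ such that $h(X\rho)$ is a lower bound of $B_N(X\theta)$ for each variable $X$. When this set is a singleton, let $X\rho=X\theta$. After these substitutions the two sides of each disequation are still distinct. For each remaining variable, Lemma 13(b) provides infinitely many candidates. So Lemma 1 completes $\rho$.

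By induction on a term $t$, the state $h(t\rho)$ is a lower bound of $B_n(t\theta)$ whenever $n\geq N+depth(t)$. So for each atom $p(\vec t)$ of the system, $h(\vec t\rho)$ is related by $\sqsubseteq$ to a tuple from $T_p$ and to a tuple from $F_p$. By admissibility it belongs to neither set. Thus the system meets $\mathit{Irr}$.

*Necessity.* Assume that no such relation exists. We construct a system that does not meet $\mathit{Irr}$, but meets $\mathit{Crit}^\Sigma_n$ for all $\Sigma$ and $n$. By Theorem 9 the specification is then not realizable.

1\. *Patterns.* Let $B$ be a maximal blurred set, and $n\geq N$. Take a ground term $t$ over $\Delta$ with $B\subseteq B_{n+N}(t)$. By maximality, $B=B_{n+N}(t)=B_N(t)$.

Obtain $s_{B,n}$ from $t$ by putting a new variable at each position of depth $n$ whose subterm $u$ has $|B_N(u)|\geq2$. By Lemma 13(a):

> (2) Each $q\in B$ is the value of $s_{B,n}$ under an assignment of states to its variables, where each assigned state is the value of infinitely many ground terms.

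Obtain $u_{B,n}$ from $t$ by putting distinct variables at all positions of depth $N$. Then $s_{B,n}$ is an instance of $u_{B,n}$, and all ground instances of $u_{B,n}$ have values in $B$. Up to renaming there are finitely many such terms. So there is an infinite $J\subseteq\mathbb N$ such that, for each maximal blurred $B$, the term $u_{B,n}$ is the same term $u_B$ for all $n\in J$.

2\. *The system.* A *choice* $e$ selects a state $e(B)\in B$ from each maximal blurred set. Consider the least compatible relation containing all pairs $(e(B),q)$ with $q\in B$. It gives a lower bound to each blurred set, so it is not admissible.

Its pairs are obtained by applying terms to the generating pairs. Hence there is an atom $A_e=p(\vec t)$ over $\Delta$ without repeated variables, and for each of its variables $Y$ a maximal blurred set $B_Y$ and a state $q_Y\in B_Y$, such that:

> (3) One of the assignments $Y\mapsto e(B_Y)$ and $Y\mapsto q_Y$ evaluates $\vec t$ into $T_p$, and the other into $F_p$.

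There are finitely many choices. Let $w\geq1$ bound the number of variables of each $A_e$. Take $w|Z|$ copies of each $u_B$, all with disjoint variables. The system has no equations or disequations. Its atoms are all those obtained from some $A_e$ by replacing each variable $Y$ with a copy of $u_{B_Y}$, using no copy twice.

3\. *The system does not meet $\mathit{Irr}$.* Take any ground substitution. For each $B$, at least $w$ copies of $u_B$ get the same value, and this value is in $B$. Call it $e(B)$. The atom built from $A_e$ and these copies is not irrelevant, by (3).

4\. *The system meets $\mathit{Crit}^\Sigma_n$.* As these sets decrease, we may assume $n\in J$. Instantiate the copies of each $u_B$ to variable-disjoint copies of $s_{B,n}$. In each resulting atom $A$, variables occur only at depth at least $n$.

Call a ground instance of $A$ *injective* if distinct subterms of $A$ remain distinct in it. All injective instances of $A$ have the same $n$-view, over any $\Sigma$. By (2), (3) and Lemma 1, one of them is in $\mathit{Snf}$ and another is outside $\mathit{St}$. So all of them are $n$-critical. Mapping the variables to distinct new constants gives injective instances of all the atoms at once. □

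**Example 15 (Realizability is not modular).** Let $k\geq2$. The states are $a_1,b_1,\dots,a_k,b_k$, each with a constant of the same name, and $\star=b_1$. The only other symbol of $\Delta$ is a unary $s$, which acts as the identity. For unary predicates $p_1,\dots,p_k$ let $T_{p_i}=\{a_i\}$ and $F_{p_i}=\{b_i\}$. So $p_i(s^n(a_i))$ must succeed and $p_i(s^n(b_i))$ must fail.

The set $Z$ of all states is blurred, as $B_n(s^n(a_1))=Z$. Under an admissible relation neither $a_i$ nor $b_i$ can be its lower bound. So the specification is not realizable.

Now drop any one predicate $p_j$. The identity together with $\{a_j\}\times Z$ is then admissible, and $a_j$ is a lower bound of $Z$.

Thus any $k-1$ of the predicates have a complete program, but all $k$ together have none. In particular, the number of atoms in Definition 3 cannot be bounded independently of the specification.

### 4.2 Complexity

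**Theorem 16.** Realizability of regular specifications, given by explicit tables, is EXPTIME-complete. It is EXPTIME-hard already for unary predicates and function symbols of arity at most 2.

For the upper bound, compute $\mathcal B_N$ by at most $2^{|Z|}$ iterations, each taking exponential time. Then check the criterion of Theorem 14 for each of the $2^{|Z|^2}$ relations on $Z$. The lower bound is proved in the supplementary material.

## 5 Synchronous specifications

A regular specification evaluates each argument separately. We show that decidability is lost when two arguments may be compared.

Let $\Theta$ be a finite set of unary function symbols. For a word $u=a_1\cdots a_n$ over $\Theta$ we write $u(t)$ for $a_1(\cdots a_n(t)\cdots)$. Let $w(t)$ be the longest word $u$ such that $t$ has the form $u(t')$. A specification of a binary predicate $p$ is **synchronous** if the truth value of $p(s,t)$ in it is determined by a finite automaton that reads $w(s)$ and $w(t)$ in parallel, the shorter word being padded.

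**Theorem 17.** Realizability of synchronous specifications of one binary predicate is undecidable.

*Proof.* It is undecidable whether a finite set of Wang tiles admits a tiling of the plane that is periodic both horizontally and vertically (Gurevich and Koryakov 1972). We call such a tiling periodic. Given a tile set, add a tile $z$ that fits next to no tile, and treat the resulting set $\Theta$ as a set of unary symbols. Let $P$ consist of the following clauses, for $a,b\in\Theta$:

$$\begin{array}{ll}
p(a(X),b(Y)). & \text{if $b$ does not fit above $a$,}\\
p(a(b(X)),Y). & \text{if $b$ does not fit to the right of $a$,}\\
p(a(X),b(Y))\gets p(X,Y). &
\end{array}$$

Let $p(s,t)$ be irrelevant when $|w(s)|<|w(t)|$. Any other atom $p(s,t)$ is true in the specification if it is in the least Herbrand model of $P$, and false otherwise. This specification is synchronous, and $P$ is correct w.r.t. it. We show that it is realizable iff there is no periodic tiling.

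1\. *Assume that there is a periodic tiling.* Let $k\geq2$ be a vertical period. Consider the system of atoms $p(X_j,X_{j+1})$, with indices modulo $k$. It does not meet $\mathit{Irr}$, as lengths cannot increase around a cycle.

Let $r_j$ consist of the tiles in columns $1,\dots,n$ of row $j$, and let the $c_j$ be distinct constants. The atom $p(r_j(c_j),r_{j+1}(c_{j+1}))$ is false in the specification. The atom $p(r_jz(c_j),r_{j+1}z(c_{j+1}))$ is true in it. They have the same $n$-view over any $\Sigma$. So the system meets every $\mathit{Crit}^\Sigma_n$, and by Theorem 9 the specification is not realizable.

2\. *Assume that there is no periodic tiling.* We show that $P$ is complete. By induction on $n$, if $p(s,t)$ is undefined at stage $n$ then both $w(s)$ and $w(t)$ have length at least $n$. Moreover, the first $n$ tiles of $w(s)$ form a correct row, and those of $w(t)$ fit above them.

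Let a reduced system meet every $\mathit{Und}_n(P)$. Each of its atoms has the form $p(u(X),v(Y))$, since otherwise one of the two words would have bounded length. Let $d\geq1$ bound the lengths of all these $u,v$. Form a graph on the variables, with an edge from $X$ to $Y$ for each such atom.

Suppose that the graph has a cycle, given by atoms $p(u_j(X_j),v_j(X_{j+1}))$ with indices modulo $k$. Take a solution $\theta$ that leaves them undefined at stage $n$, and let $x_j$ be the first $n-d$ tiles of $w(X_j\theta)$. Each $x_j$ is a correct row. With $\delta_j=|u_j|-|v_j|$, the tile $x_{j+1}(i+\delta_j)$ fits above $x_j(i)$ whenever both exist.

These conditions relate tuples $(x_0(i),\dots,x_{k-1}(i))$ whose indices $i$ differ by at most $d$. For large $n$, some block of $d+1$ consecutive tuples occurs twice, say at distance $l$. Repeating the segment between the two occurrences gives $k$ two-way infinite rows of period $l$ that satisfy the same conditions. Stack them cyclically, with the shifts $\delta_j$. This gives a tiling with horizontal period $l$ and vertical period $kl$, a contradiction.

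So the graph is acyclic. Choose numbers $l_X$ that increase by more than $d$ along each edge. By Lemma 1 the system has a solution of the form $X\mapsto z^{l_X}(c_X)$, with constants $c_X$. It makes all the atoms irrelevant. By Theorem 4, $P$ is complete. □

## 6 Conclusions

Under Kunen semantics, a correct program is complete exactly when the specification tolerates the atoms that the program leaves undefined. Every correct program must leave the critical atoms undefined, in the sense of Theorem 9. For an effective specification this is the only obstacle. The resulting existence problem is EXPTIME-complete for regular specifications and undecidable for synchronous ones.

The systems that witness non-realizability in Corollary 10 and in Theorems 14 and 17 contain no equations or disequations. So these results, and Theorem 16, also hold when equality is not allowed in queries.

For programming practice, the most useful result is probably Proposition 5. For typed specifications it replaces termination for ground queries by a condition that does imply completeness. Our results concern the declarative notion of completeness. To compute all the required results for non-ground queries one may need constructive negation (Stuckey 1991; Drabent 1995), as SLDNF-resolution may flounder.

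## References

Apt, K. R. and Bol, R. N. 1994. Logic programming and negation: A survey. *J. Logic Programming* 19/20, 9–71.

Dave, V., Filiot, E., Krishna, S. and Lhote, N. 2020. Synthesis of computable regular functions of infinite words. In *CONCUR 2020*. arXiv:1906.04199.

Drabent, W. 1995. What is failure? An approach to constructive negation. *Acta Informatica* 32, 27–59.

Drabent, W. 2025. On systematic construction of correct logic programs. arXiv:2508.16782.

Drabent, W. and Miłkowska, M. 2005. Proving correctness and completeness of normal programs – a declarative approach. *Theory and Practice of Logic Programming* 5, 669–711.

Fitting, M. 1985. A Kripke–Kleene semantics for logic programs. *J. Logic Programming* 2, 295–312.

Gurevich, Y. and Koryakov, I. 1972. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13, 319–321.

Heuter, U. 1988. Definite tree languages. *Bulletin of the EATCS* 35.

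Hodges, W. 1993. *Model Theory*. Cambridge University Press.

Kunen, K. 1987. Negation in logic programming. *J. Logic Programming* 4, 289–308.

Kunen, K. 1990. Some remarks on the completed database. *Fundamenta Informaticae* 13, 35–49.

Mal'cev, A. I. 1971. Axiomatizable classes of locally free algebras of various types. In *The Metamathematics of Algebraic Systems*. North-Holland.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Naish, L. 2006. A three-valued semantics for logic programmers. *Theory and Practice of Logic Programming* 6, 509–538.

Paull, M. C. and Unger, S. H. 1959. Minimizing the number of states in incompletely specified sequential switching functions. *IRE Trans. Electronic Computers* EC-8, 356–367.

Stuckey, P. J. 1991. Constructive negation for constraint logic programming. In *LICS 1991*.

Veanes, M. 1997. On computational complexity of basic decision problems of finite tree automata. UPMAIL Technical Report 133, Uppsala University.

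## Supplementary material

**Proof of Lemma 1.** Let $s,t$ be distinct terms and $X$ a variable. At most one ground term, substituted for $X$, makes them identical. Indeed, at a topmost position where they differ, one of them must have $X$, and the subterm of the other determines the substituted term. So we may instantiate the variables one at a time, each time avoiding finitely many members of $G_X$. □

**Proof of Lemma 8.** We use a simulation of register machines by logic programs, of a standard kind. The registers hold ground terms. There are two halting labels, *accept* and *reject*. Each other label $\ell$ has an instruction of the form

> if the tuple of registers is $\vec s\sigma$ for some $\sigma$, replace it by $\vec s_1\sigma$ and go to $\ell_1$; otherwise go to $\ell_2$.

Here every variable of $\vec s_1$ occurs in $\vec s$. Such instructions can copy a register, test its main symbol, extract an argument and compare two registers. They can also operate counters built from $0$ and $s$, and so perform any computation on numbers (Minsky 1967).

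For each $p\in\Pi$ there is thus a machine that performs the following rounds for $n=0,1,\dots$, keeping its input $\vec t$ unchanged. In round $n$ it computes a code of the $n$-view of $\vec t$. To do so it follows positions coded in counters, tests for symbols of $\Sigma$, and compares subterms. Then it runs the test. It accepts on *yes*, rejects on *no*, and otherwise continues. The sequence of instructions executed up to the end of round $n$ depends only on the $n$-view of the input.

Use the labels as new predicate symbols, and translate each instruction into

$$\ell(\vec s)\gets\ell_1(\vec s_1).\qquad \ell(\vec X)\gets\neg match_\ell(\vec X),\ \ell_2(\vec X).\qquad match_\ell(\vec s).$$

Add the fact $accept(\vec X)$, no clause for *reject*, and a clause $p(\vec X)\gets start_p(\vec X,0,\dots,0)$ for each $p\in\Pi$.

All variables of a clause occur in its head. The *match*-atoms and the halting configurations are decided at stage 1, and the other configurations are then undefined. For $m\geq1$, a non-halting configuration has at stage $m+1$ the value that its successor has at stage $m$.

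So $p(\vec t)$ becomes true iff the machine accepts, and false iff it rejects. If the machine halts in $j$ steps, this happens by stage $j+2$. Correctness follows from the definition of a test.

There are finitely many $n$-views. So the running time is bounded on the inputs for which the machine halts by round $n$, which gives (a).

For (b), all selected literals are ground. The computation follows the run of the machine, and each alternative branch fails at its first literal. □

In the case of Theorem 9(2) the machine accepts every atom of $\mathit{Snf}$. Specify the auxiliary predicates exactly, by the accepting configurations and the matching tuples. Then each atom required to succeed is covered by a clause, and each clause applied to allowed literals produces an allowed atom. These are conditions (A) and (B) of Drabent (2025, Section 5).

**Proof of the lower bound in Theorem 16.** It is EXPTIME-complete to decide whether deterministic bottom-up tree automata $\mathcal A_1,\dots,\mathcal A_k$ accept a common term (see Veanes 1997). By the usual binary encoding we may assume arities at most 2. We reduce this problem to non-realizability, which is sufficient as EXPTIME is closed under complement.

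1\. *Passing to infinite trees.* Choose the least $m\geq1$ such that $2^m$ exceeds the product of the numbers of states. Form an alphabet $\Gamma$ without constants, as follows. Each constant $a$ becomes a unary *restart* symbol $\hat a$. Each other symbol $f$ gets copies $f_0,\dots,f_{m-1}$ of the same arity, where $f_j$ has the *mark* $j$.

We define partial deterministic bottom-up automata over $\Gamma$.

- For each $\mathcal A_i$ there is an automaton with the same states, in which $f_j$ acts as $f$. The symbol $\hat a$ maps each accepting state to the value of $a$ in $\mathcal A_i$, and is undefined on the other states.
- For each $j<m$ there is a *clock* with states 0 and 1. Restarts and symbols with marks greater than $j$ give 0. Symbols with smaller marks give the maximum of their arguments. Symbols with the mark $j$ give 1 if all arguments are 0, and are undefined otherwise.

Call all these automata $\mathcal C_1,\dots,\mathcal C_l$; note that $l\geq2$. A *run* on an infinite tree is a labelling of its nodes by states that agrees with the transitions. We claim that the $\mathcal A_i$ accept a common term iff all the $\mathcal C_i$ have runs on a common infinite tree.

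If there is a common term, then there is one, $t$, in which each path has fewer than $2^m$ nodes. Give a non-leaf node that is the $d$-th on its path the mark equal to the exponent of 2 in $d$. Between two nodes of a path with equal marks there is then one with a greater mark. Let $\tau$ be the infinite tree obtained from $t$ by replacing each leaf $a$ with $\hat a(\tau)$. The accepting runs on $t$, repeated, give runs on $\tau$. Each clock has a run too, computed upwards from the state 0 at the restarts.

Conversely, assume that all the runs exist. Suppose that some infinite downward path has no restart. Let $j$ be the greatest mark occurring on it infinitely often. The path has two nodes marked $j$ with only smaller marks between them, and clock $j$ is undefined at the upper one. So every infinite downward path has a restart. Take the subtree below any restart, and cut it at the first restarts on its paths. By König's lemma the result is finite. With marks removed and each $\hat a$ read as $a$, it is a term accepted by all the $\mathcal A_i$.

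2\. *The specification.* For each *colour* $i\leq l$ there is a *dead* state $d_i$, and a *live* state $(i,q)$ for each state $q$ of $\mathcal C_i$. Let $\Delta$ consist of $\Gamma$ and a constant for each state, and let $\star=d_1$. A symbol $g\in\Gamma$ acts as follows.

- If some argument is dead, the result is the leftmost dead argument.
- If all arguments are live of the same colour $i$, and the transition of $\mathcal C_i$ is defined, the result is the corresponding live state.
- Otherwise the result is $d_1$.

For unary predicates $p_1,\dots,p_l$, let $T_{p_i}$ be the set of live states of colour $i$, and $F_{p_i}=\{d_i\}$. The construction takes polynomial time.

Assume that all the $\mathcal C_i$ have runs on an infinite tree, with root states $q_i$. Cutting this tree at arbitrary depths shows that $\{\,(i,q_i),\,d_i\mid i\leq l\,\}$ is blurred. Under an admissible relation, no state of colour $i$ is a lower bound of $\{(i,q_i),d_i\}$. Every state has a colour, so by Theorem 14 the specification is not realizable.

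Assume that there is no such tree. Suppose that $B_n(t)$ contains live states of all colours. A term with a live value of colour $i$ has such values at all its subterms. As $l\geq2$, the term $t$ has no constant or alien at depth less than $n$, and its top $n$ levels carry runs of all the $\mathcal C_i$. By König's lemma this cannot happen for every $n$. So for each blurred set there is a colour $j$ of which it contains no live state.

Let $x\sqsubseteq y$ hold iff $x=y$, or $x=d_j$ for some $j$ and $y$ is not live of colour $j$. Then every blurred set has a lower bound. The relation never connects $T_{p_i}$ with $F_{p_i}$.

To check compatibility, let $\vec x\sqsubseteq\vec y$. If all of $\vec x$ is live, then $\vec x=\vec y$. Otherwise $g(\vec x)$ is a component $d_j$ of $\vec x$. The corresponding component of $\vec y$ is not live of colour $j$, hence neither is $g(\vec y)$. So $g(\vec x)\sqsubseteq g(\vec y)$.

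Thus $\sqsubseteq$ is admissible, and by Theorem 14 the specification is realizable. □
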